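# A Short Proof of the Efficiency Bound and Optimality of the Generalizability Score

Claude

*Autonomous unpublished manuscript*

## Summary

Chen, Chen and Yu (2021) bound the precision with which a treatment effect can be carried from a source population to a subset of a target population. They then show that the best subsets are sublevel sets of a generalizability score. We give short, self-contained proofs of both results. The bound comes from a single bounded perturbation of the outcome distribution, without tangent spaces, pathwise derivatives or likelihood expansions. The optimal subset and its cut-off come from completing a square, and the score may have any distribution. The proofs also give the exact excess variance of every regular and asymptotically linear estimator, and a condition under which an optimal subset exists.

*Key words*: Average treatment effect; Efficiency bound; Generalizability; Limited overlap; Trimming.

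## 1. Introduction

A treatment is often studied in one population and then used in another. Weighting and outcome regression can correct for the difference between the two (Rudolph and van der Laan, 2017; Dahabreh and others, 2020), but both become unstable where the source population has few subjects resembling those of the target. It is then natural to ask which part of the target population permits the most precise estimate.

For a single population, this question was answered by Crump and others (2006, 2009), whose rule discards subjects with a large contribution to the variance. Yang and others (2016) extended the rule to several treatments, and Khan and Ugander (2022) developed its heteroscedastic form. Chen, Chen and Yu (2021) treated the two-population problem in two theorems. The first gives a variance bound $V(B)$ for each covariate subset $B$, and the second identifies the subsets that minimize it.

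Bounds of this type are normally derived from semiparametric theory (Tsiatis, 2006; Nabi, 2026). One describes the tangent space, differentiates the estimand along a general submodel, and checks that a candidate influence function represents the derivative and lies in the tangent space. For a related weighted estimand, the supplement to Crump and others (2006) checks the derivative through sixteen terms. There are quicker ways to find the candidate (Ichimura and Newey, 2022). A lower bound, however, still calls on the theorem that influence functions of regular estimators are gradients (Newey, 1990; Tsiatis, 2006, Chapter 3), whose usual proof uses local asymptotic normality and Le Cam's lemmas. For the optimal subset, the argument of Crump and others, as we recall it, first exchanges pieces of the subset to reach a sublevel set and then differentiates in the cut-off. Chen, Chen and Yu place their proofs in a supplement that we have not seen, so our comparison is with these established arguments.

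This paper replaces both arguments. For the bound, we perturb the outcome distribution in one direction, chosen from the sign of a residual of the estimator's own influence function. The estimand is exactly linear along this path, and comparing two means shows that the residual vanishes. For the subset, one inequality yields its shape and its cut-off together. Beyond basic integration, we need only the law of large numbers, the central limit theorem, Slutsky's lemma, and the fact that convergence in distribution with bounded second moments implies convergence of means.

The individual devices are classical. Bounded linear perturbations appear in van der Vaart (1998, Chapter 25), and bounding the second moment of a likelihood ratio is a standard route to contiguity. The representation of influence functions that we prove is an instance of the gradient theorem above, and resembles the augmented weighting representation of Robins and others (1994). Identity (S.2) below is the argument behind the Neyman–Pearson lemma and the bathtub principle (Lieb and Loss, 2001, Theorem 1.14). Turning a ratio into a difference is the idea of Dinkelbach (1967). Our contribution is to combine these devices so that the general theory is not needed.

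Section 2 sets up the problem and records two identities for the weights. Section 3 states the theorems, Section 4 gives examples on existence and uniqueness of the optimal subset, and Section 5 is a discussion. The complete proofs are in the Supplementary Materials, included as Section 6.

## 2. Preliminaries

### 2.1 Notations and assumptions

Each subject has covariates $X\in\mathcal X$, potential outcomes $Y(0),Y(1)$, and an indicator $S$ equal to 1 in the source population and 0 in the target. When $S=1$ we observe a treatment $A\in\{0,1\}$ and the outcome $Y=Y(A)$. When $S=0$ neither is observed, and we set $A=Y=0$. Write
$$Z=(X,S,A),\qquad O=(Z,Y).$$
The data are $n$ independent copies of $O$, whose law is $P$. Define
$$\rho(x)=P(S=1\mid X=x),\qquad \pi(x)=P(A=1\mid X=x,S=1).$$
Let $\mu_a(x)$ and $\sigma_a^2(x)$ be the mean and variance of $Y(a)$ given $X=x$ and $S=1$, and put $\theta(x)=\mu_1(x)-\mu_0(x)$. The assumptions are those of Chen, Chen and Yu, with $c>0$ a constant.

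**Assumption 1** (No confounding). Given $X$ and $S=1$, the treatment $A$ is independent of $(Y(0),Y(1))$.

**Assumption 2** (Treatment overlap). $c\le\pi(X)\le1-c$ almost surely.

**Assumption 3** (Common conditional effect). $\mathbb E\{Y(1)-Y(0)\mid X,S=0\}=\theta(X)$ almost surely.

**Assumption 4** (Population overlap). $\rho(X)>c$ almost surely.

As usual when asymptotic variances are compared, we take $\mathbb EY^2<\infty$. The remark in Section S.1 shows that nothing is lost by this. The model consists of all laws of $O$ that arise under these conditions, with $\pi$ either known or unknown.

The model places no other restriction on the law of the source outcomes. Specifically, suppose that $P'$ has a bounded density with respect to $P$ and gives $Z$ the same law. Then $P'$ is in the model. To see this, draw $Z$ as before. Given $X$, draw each $Y(a)$ from $P'(Y\in\cdot\mid X,S=1,A=a)$, independently of each other and of $(S,A)$. Assumptions 1 and 3 hold by construction, and Assumptions 2 and 4 concern only $Z$.

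Let $\nu$ be the measure $\nu(B)=P(X\in B,S=0)$, so that $d\nu=(1-\rho)\,dP_X$. A subpopulation is a measurable $B\subset\mathcal X$ with $\nu(B)>0$. Its average treatment effect and the sample counterpart are
$$
\theta_B=\mathbb E\{\theta(X)\mid X\in B,S=0\},\qquad
\tilde\theta_B=\frac{\sum_i(1-S_i)\mathbf 1_B(X_i)\theta(X_i)}{\sum_i(1-S_i)\mathbf 1_B(X_i)}.
$$

An estimator $\hat\theta_B$ is *asymptotically linear*, with influence function $\varphi$, if
$$
\sqrt n(\hat\theta_B-\theta_B)=\frac1{\sqrt n}\sum_{i=1}^n\varphi(O_i)+r_n,
\qquad \mathbb E\varphi=0,\quad \mathbb E\varphi^2<\infty,\quad r_n=o_P(1). \tag{2.1}
$$
Its limit law is then $N(0,\mathbb E\varphi^2)$. It is *regular* if $\sqrt n\{\hat\theta_B-\theta_B(P_{t_n})\}$ has this same limit under sampling from $P_{t_n}$, for every smooth submodel $\{P_t\}$ with $P_0=P$ and every sequence with $\sqrt n\,t_n$ convergent (Tsiatis, 2006, Section 3.1). An estimator with both properties is called RAL. We will use regularity along just one submodel, of the form $dP_t=(1+th)\,dP$ with $h$ bounded.

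### 2.2 Impact of limited overlap

Overlap enters the problem through the signed inverse probability weight and the weighted residual,
$$
W=\frac{\mathbf 1_B(X)}{\nu(B)}\,\frac{S\{1-\rho(X)\}}{\rho(X)}\left\{\frac{A}{\pi(X)}-\frac{1-A}{1-\pi(X)}\right\},
\qquad D=W\{Y-\mathbb E(Y\mid Z)\}.
$$
The weight $W$ is a bounded function of $Z$, and it depends on $P$ only through the law of $Z$.

Given $X$, the treated and control arms of the source have probabilities $\rho\pi$ and $\rho(1-\pi)$. By Assumption 1, the outcome in arm $a$ has mean $\mu_a$ and variance $\sigma_a^2$. Conditioning on $X$ therefore gives
$$
\mathbb E(WY)=\frac{\mathbb E[\mathbf 1_B(X)\{1-\rho(X)\}\theta(X)]}{\nu(B)}=\theta_B, \tag{2.2}
$$
$$
\mathbb ED^2=\frac1{\nu(B)^2}\,\mathbb E\left[\frac{\{1-\rho(X)\}^2\mathbf 1_B(X)}{\rho(X)}\left\{\frac{\sigma_1^2(X)}{\pi(X)}+\frac{\sigma_0^2(X)}{1-\pi(X)}\right\}\right]=:V(B). \tag{2.3}
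$$
Poor overlap produces large weights and hence a large $V(B)$.

## 3. Methodology

### 3.1 Efficiency bound

The first result says that no RAL estimator can avoid the variance (2.3). Define
$$\psi=(1-S)\mathbf 1_B(X)\{\theta(X)-\theta_B\}/\nu(B).$$
This is a function of $Z$ with mean zero. It is square integrable because $c^2\,\mathbb E\mu_a^2(X)\le\mathbb EY^2$ for $a=0,1$.

**Theorem 1.** *Under Assumptions 1–4, let $\hat\theta_B$ be any RAL estimator of $\theta_B$, with influence function $\varphi$. Then $\sqrt n(\hat\theta_B-\tilde\theta_B)$ is asymptotically normal with mean zero and variance*
$$
V(B)+\mathbb E\big[\{\mathbb E(\varphi\mid Z)-\psi\}^2\big]\ \ge\ V(B). \tag{3.1}
$$

The inequality is the first theorem of Chen, Chen and Yu. The proof, in Section S.1, shows that every influence function has the form $\varphi=D+\mathbb E(\varphi\mid Z)$, after which (3.1) is Pythagoras' theorem. Equality holds exactly when $\varphi=D+\psi$, the familiar efficient influence function (see Dahabreh and others, 2020, for $B=\mathcal X$). The proof never changes the law of $Z$, so it applies whether $\pi$ is known or not, and also when $\rho$ is known.

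### 3.2 Generalizability score and subset selection

The generalizability score and its sublevel sets are
$$
\kappa(x)=\frac{1-\rho(x)}{\rho(x)}\left\{\frac{\sigma_1^2(x)}{\pi(x)}+\frac{\sigma_0^2(x)}{1-\pi(x)}\right\},
\qquad B_\gamma=\{x:\kappa(x)\le\gamma\}.
$$
In this notation (2.3) becomes
$$
V(B)=\frac{K(B)}{\nu(B)^2},\qquad K(B)=\int_B\kappa\,d\nu. \tag{3.2}
$$

**Theorem 2.** *Under Assumptions 1–4, the following hold.*

*(a) If $\gamma>0$ and a subpopulation $B$ has $P(X\in B\mid S=0)=P(X\in B_\gamma\mid S=0)$, then $V(B_\gamma)\le V(B)$.*

*(b) If $B^*$ minimizes $V$ and $V(B^*)>0$, then $B^*=B_{\gamma^*}$ up to a $\nu$-null set, for a number $\gamma^*>0$ with*
$$
\gamma^*=2\,\mathbb E\{\kappa(X)\mid\kappa(X)\le\gamma^*,\,S=0\}. \tag{3.3}
$$

This is the second theorem of Chen, Chen and Yu, and it is proved in Section S.2. Their part (b) speaks of the optimal subset, taking for granted that the minimum is attained and positive. Stating this explicitly loses nothing. Indeed, if some $B_{\gamma^*}$ with $\gamma^*>0$ is optimal and satisfies (3.3), then $V$ attains the positive minimum $\gamma^*/\{2\nu(B_{\gamma^*})\}$. Part (b) thus covers every case in which their conclusion is true.

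Assumptions 1–4 alone do not ensure that a minimizer exists (Section 4). The following complement, proved in Section S.3, gives a sufficient condition.

**Proposition 3.** *If in addition $\mathbb E[\{\sigma_0^2(X)+\sigma_1^2(X)\}^{-1}]<\infty$, then $V$ attains a positive minimum.*

In particular, an optimal subset always exists for the outcome-free score with $\sigma_0^2=\sigma_1^2=1$, which is the version Chen, Chen and Yu use in practice.

## 4. Examples

Let $X$ be uniform on $(0,1)$, let $\rho=\pi=1/2$, and let the potential outcomes be normal with mean zero and a common conditional variance $\sigma^2(x)$, independent of $(S,A)$ given $X$. Assumptions 1–4 hold, $\nu$ is half of Lebesgue measure, and $\kappa=4\sigma^2$.

*A minimizer need not exist.* Take $\kappa(x)=x^2$. Every subpopulation has $V(B)>0$, but $V\{(0,\varepsilon)\}=2\varepsilon/3$ tends to zero with $\varepsilon$.

*Equation (3.3) is not sufficient for optimality.* Take $\kappa=1$ on $(0,1/2]$ and $\kappa=L>2$ elsewhere. The solutions of (3.3) are $2$ and $1+L$, with $V(B_2)=4$ and $V(B_{1+L})=1+L$. By Proposition 3 and Theorem 2(b), the smaller of these two values is the minimum. Both subsets are optimal when $L=3$, and the larger cut-off is not optimal when $L>3$.

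## 5. Discussion

Theorem 1 has a short proof because $\tilde\theta_B$ involves the data only through $Z_1,\dots,Z_n$. To bound the variance, it is enough to know the part of $\varphi$ orthogonal to functions of $Z$, and this part can be found with the law of $Z$ held fixed. The weight $W$ is then fixed too, so the estimand is the ordinary mean (2.2). Perturbing in the direction of a sign keeps the density bounded, which removes the need for truncation or approximation when outcomes are unbounded.

The proof of Theorem 2 uses only the form (3.2), with a finite measure and a nonnegative score. It therefore also proves the rule of Crump and others (2009), and it applies to the empirical distribution of an estimated score, where $V(B_\gamma)$ is a step function of $\gamma$. As in the original theorems, the subset in Theorem 1 is fixed. We do not address inference after a data-dependent choice of subset.

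## 6. Supplementary Materials

### S.1 Proof of Theorem 1

*Step 1: $\varphi=D+\mathbb E(\varphi\mid Z)$.* Put
$$
U=\varphi-WY,\qquad R=U-\mathbb E(U\mid Z),\qquad h=\operatorname{sgn}R-\mathbb E(\operatorname{sgn}R\mid Z).
$$
Since $R=\varphi-\mathbb E(\varphi\mid Z)-D$, we must show that $R=0$. We have $|h|\le2$ and $\mathbb E(h\mid Z)=\mathbb E(R\mid Z)=0$, so
$$
\mathbb E(Uh)=\mathbb E(Rh)=\mathbb E|R|. \tag{S.1}
$$

For $n\ge5$, let $dP_n=(1+h/\sqrt n)\,dP$. This density lies between 0 and 2 and has conditional mean 1 given $Z$. Hence $P_n$ leaves the law of $Z$ unchanged, belongs to the model, and has the same weight $W$. By (2.2), $\theta_B(P_n)=\theta_B+\mathbb E(WYh)/\sqrt n$, so (2.1) can be rewritten as
$$
\sqrt n\{\hat\theta_B-\theta_B(P_n)\}=T_n+r_n,\qquad
T_n=\frac1{\sqrt n}\sum_{i=1}^n\varphi(O_i)-\mathbb E(WYh).
$$
Under $P_n$ the mean of $\varphi$ is $\mathbb E(\varphi h)/\sqrt n$. Together with (S.1), this gives
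$$
\mathbb E_{P_n}T_n=\mathbb E|R|,\qquad \operatorname{Var}_{P_n}T_n\le\mathbb E_{P_n}\varphi^2\le2\,\mathbb E\varphi^2 .
$$

The likelihood ratio $\prod_i\{1+h(O_i)/\sqrt n\}$ has second moment $(1+\mathbb Eh^2/n)^n\le e^4$ under $P$. By the Cauchy–Schwarz inequality, for every $\varepsilon>0$,
$$
P_n(|r_n|>\varepsilon)\le e^2\,P(|r_n|>\varepsilon)^{1/2}\to0 .
$$
Regularity and Slutsky's lemma now show that $T_n$ converges in distribution to $N(0,\mathbb E\varphi^2)$ under $P_n$. Its second moments are bounded, so its mean tends to zero. That mean equals $\mathbb E|R|$ for every $n$, and therefore $R=0$ almost surely.

*Step 2: the variance.* Let $\hat\nu=n^{-1}\sum_i(1-S_i)\mathbf 1_B(X_i)$, which tends to $\nu(B)>0$ in probability. On the event $\hat\nu>0$,
$$
\sqrt n(\tilde\theta_B-\theta_B)=\frac{\nu(B)}{\hat\nu}\,\frac1{\sqrt n}\sum_{i=1}^n\psi(Z_i)=\frac1{\sqrt n}\sum_{i=1}^n\psi(Z_i)+o_P(1).
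$$
Subtracting this from (2.1), we find that $\sqrt n(\hat\theta_B-\tilde\theta_B)$ has the limit $N(0,\mathbb E(\varphi-\psi)^2)$. By Step 1,
$$\varphi-\psi=D+\{\mathbb E(\varphi\mid Z)-\psi\}.$$
The term in braces is a function of $Z$ and $\mathbb E(D\mid Z)=0$, so the two terms are orthogonal. Since $\mathbb ED^2=V(B)$, this proves (3.1). ∎

*Remark.* The convention $\mathbb EY^2<\infty$ can be weakened to $\mathbb E|Y|<\infty$. Step 1 needs no more than this, and Step 2 needs only $\mathbb E\psi^2<\infty$ in addition. For i.i.d. variables with $\mathbb E\psi^2=\infty$, the sequence $n^{-1/2}\sum_i\psi(Z_i)$ is not bounded in probability (Ledoux and Talagrand, 1991, Section 10.1). In that case $\sqrt n(\hat\theta_B-\tilde\theta_B)$ has no limit law, and there is no finite asymptotic variance to bound.

### S.2 Proof of Theorem 2

The function $\kappa-\gamma$ is nonpositive on $B_\gamma$ and positive elsewhere. Hence, for every measurable $B$,
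$$
K(B)-\gamma\nu(B)=K(B_\gamma)-\gamma\nu(B_\gamma)+\int_{B\triangle B_\gamma}|\kappa-\gamma|\,d\nu, \tag{S.2}
$$
where $\triangle$ denotes symmetric difference.

(a) If $\nu(B)=\nu(B_\gamma)$, then (S.2) gives $K(B)\ge K(B_\gamma)$, and so $V(B)\ge V(B_\gamma)$.

(b) Put
$$v=V(B^*),\qquad p=\nu(B^*),\qquad \gamma=2vp>0,\qquad q=\nu(B_\gamma).$$
Then $K(B^*)=vp^2$. Also $K(B_\gamma)\ge vq^2$, by optimality if $q>0$ and trivially if $q=0$. Substituting these into (S.2) gives
$$
v(q-p)^2+\int_{B^*\triangle B_\gamma}|\kappa-\gamma|\,d\nu\le0 ,
$$
so both terms vanish. The integrand is positive outside $B_\gamma$, so $B^*\subset B_\gamma$ up to a null set. Since $q=p$, the two sets agree up to a null set. Finally,
$$\gamma=2vp=\frac{2K(B^*)}{\nu(B^*)}=\frac{2K(B_\gamma)}{\nu(B_\gamma)},$$
which is (3.3). ∎

### S.3 Proof of Proposition 3

Since $d\nu=(1-\rho)\,dP_X$ and $\kappa\ge(1-\rho)(\sigma_0^2+\sigma_1^2)$, the hypothesis gives $\int\kappa^{-1}d\nu<\infty$. By the Cauchy–Schwarz inequality,
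$$\frac1{V(B)}\le\int_B\kappa^{-1}\,d\nu .$$
Thus $v=\inf V$ is positive, and $V(B)\to\infty$ as $\nu(B)\to0$. Also $v$ is finite, because $V(B_\gamma)<\infty$ for large $\gamma$. We can therefore choose sets $C_j$ with $V(C_j)\to v$ and $\nu(C_j)\to p>0$.

Put $\gamma=2vp$ and $q=\nu(B_\gamma)$. Applying (S.2) to $C_j$, dropping the integral and passing to the limit gives $K(B_\gamma)-2vpq\le-vp^2$. Hence
$$
0\le K(B_\gamma)-vq^2\le-v(q-p)^2 .
$$
It follows that $q=p>0$ and $V(B_\gamma)=v$. ∎
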